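# THE SAMPLE–NOISE PHASE DIAGRAM OF MF-ARD: LEARNING SPARSE PARITY FROM $k\log d$ EXAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean-field theory with automatic relevance determination (MF-ARD) gives each input coordinate of a two-layer network its own self-consistent weight variance. Its known guarantee for $k$-sparse parity in dimension $d$ gives the order of a critical noise level. That guarantee needs infinitely many samples and assumes that the relevant variances have already separated from the rest. We solve the finite-sample problem at equilibrium without this assumption. For wide ReLU networks, we reduce the fixed point equations to an explicit function of one scalar, which determines the phase boundary in sample size $P$ and noise $\kappa$ and the test error on both sides. At moderate noise the boundary is
$$\kappa^2+\frac{\pi-1}{2\pi P}=\frac{1+o(1)}{2\alpha_0k\log d},$$
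where $\alpha_0\ge3$ is the shape of the hyperprior. At low noise it bends back, and the critical sample size grows as $\kappa^{-2k/(k+1)}$. With weaker hyperpriors, MF-ARD (i) has an explicit dimension-free critical noise at constant width and $O(\log d)$ samples, and (ii) learns from $(1+\epsilon)k\log_2d$ samples, which is optimal among all estimators, including the constant.

## 1 INTRODUCTION

| Noise level | Critical sample size $P_c$ | Test error across $P_c$ |
|---|---|---|
| $\kappa^2>\kappa_c^2=1/(2\alpha_0k\log d)$ | $\infty$ | stays at $1$ |
| $(\log d)^{-1-1/k}\ll\kappa^2<\kappa_c^2$ | $\dfrac{(1-1/\pi)\,\alpha_0k\log d}{1-\kappa^2/\kappa_c^2}$ | $1\to0$ |
| $d^{-o(1)}\le\kappa^2\ll(\log d)^{-1-1/k}$ | $C_k\,\kappa^{-2k/(k+1)}$ | $1\to1/k^2$ |

Table 1: **Equilibrium phase diagram of MF-ARD on $k$-sparse parity** as $d\to\infty$. The first two rows are proved for $\alpha_0>2\pi/(\pi-1)\approx2.93$, and the third for $\alpha_0\ge24\cdot9^k$. The orders of magnitude of the thresholds hold for every fixed $\alpha_0>0$.

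A parity of $k$ out of $d$ uniform bits is a standard test of feature learning, because the inputs alone reveal nothing about which bits matter. MF-ARD (Göring et al., 2025; Anonymous, 2026) models how a network finds them. It adds to mean-field (MF) theory one variance per coordinate, following MacKay (1996). Growth of the relevant variances is called **input feature selection (IFS)**.

The main result of Anonymous (2026, Theorem 4.4) states that the critical noise $\kappa_c^2$ has order $k^{-1/2}$ for MF-ARD and $(dk)^{-1/2}$ for plain MF. It has three restrictions. It assumes a gap of order one between relevant and irrelevant variances, so the support has in effect been found already. It uses a saddle-point ansatz for the neuron distribution. Finally, it takes $P=\infty$, and the critical sample size $P_c(\kappa)$ is left open.

We remove all three restrictions for the fixed point of least free energy. Our **contributions** are:

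(i) We **determine $P_c(\kappa)$ and the test error with exact constants** (theorem 4.2, table 1). In particular we prove that adding noise can lower $P_c$, an effect that Anonymous (2026) observed numerically.

(ii) We prove an **unconditional dimension-free noise threshold** at constant width with $O(\log d)$ samples. The variance gap is now a conclusion (theorem 4.3).

(iii) We show that MF-ARD can **attain the information-theoretic threshold** $k\log_2d$ (theorem 5.2), and we identify the coordinates it selects for general sparse targets (theorem 5.3).

## 2 BACKGROUND

### 2.1 Sample complexity of feature learning on sparse targets

Guarantees for two-layer networks with isotropic regularisation use about $d$ samples (Wei et al., 2019; Suzuki et al., 2023; Mousavi-Hosseini et al., 2024). Rotation invariance forces this up to logarithms (Glasgow, 2023). Kernel machines with reweighted coordinates have been analysed with polynomially many samples (Zhu et al., 2025). Rubin et al. (2024) describe first-order transitions in MF theory by methods from physics.

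Logarithmic dependence on $d$ is familiar for estimators built for variable selection. Exhaustive search learns parity from about $k\log_2d$ samples. Gaussian processes with selection or shrinkage priors have high-dimensional contraction and selection guarantees (Yang & Tokdar, 2015; Jiang & Tokdar, 2021; Castillo & Randrianarisoa, 2024). All-or-nothing thresholds are known for Bayes-optimal sparse inference (Reeves et al., 2019; Niles-Weed & Zadik, 2021). These results concern other estimators. To our knowledge, no finite-sample threshold has been published for MF-ARD.

| Work | Model | Samples | Boundary in $(P,\kappa)$ |
|---|---|---|---|
| Glasgow (2023) | SGD, $k=2$ | $\tilde O(d)$ | no |
| Suzuki et al. (2023) | MF Langevin dynamics | $\tilde O(d)$ | no |
| Anonymous (2026) | MF-ARD, gap assumed | $\infty$ | order of $\kappa_c$ |
| **This paper** | **MF-ARD equilibrium** | **down to $(1+\epsilon)k\log_2d$** | **exact** |

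Table 2: Guarantees for two-layer networks on sparse parity with $k$ fixed.

### 2.2 Setup

The inputs $x_1,\dots,x_P$ are independent and uniform on $\{\pm1\}^d$, with labels $y(x_\mu)$. Write $\chi_A(x)=\prod_{j\in A}x_j$ and $\hat g_A=\mathbb E[g\chi_A]$. The norm $\|\cdot\|$ is the population $L^2$ norm. The empirical inner product is $\langle g,g'\rangle_P=P^{-1}\sum_\mu g(x_\mu)g'(x_\mu)$, and we use it for vectors in $\mathbb R^P$ as well. The test error of $f$ is $\mathcal E=\|f-y\|^2$. For $u\in[0,\infty)^d$, let $|u|=\sum_ju_j$ and let $\|u\|_0$ count the nonzero entries.

The network is $N^{-1/2}\sum_{i\le N}a_i\phi_{w_i}$ with $\phi_w(x)=\max(w\cdot x,0)$ and unit prior scales. These are the choices in the parity experiments of Anonymous (2026), which use $\alpha_0=4$. Put
$$\mathcal V_B=\operatorname{span}\{\chi_A:\ A\subseteq B,\ |A|\text{ even or }|A|=1\}.$$
The odd part of $\phi_w$ is linear, so every such network lies in $\mathcal V_{[d]}$. Except in theorems 3.1 and 5.3, we therefore take $y=\chi_S$ with $|S|=k\ge2$ even.

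### 2.3 MF-ARD theory and its equilibrium

For variances $v\in(0,\infty)^d$, let $\pi_v=\mathcal N(0,1)\otimes\mathcal N(0,\operatorname{diag}v)$ be the prior on $(a,w)$. Let $U=a^2\|\phi_w\|_P^2$ be the self-energy. Couplings are evaluated on the training set, as in Algorithm 1 of Anonymous (2026).

> **MF-ARD (fixed point equations)**
> $$q\propto\pi_v\exp\Big(\frac{a\langle y-f_q,\phi_w\rangle_P}{\kappa^2\sqrt N}-\frac{U}{2\kappa^2N}\Big),\qquad f_q=\sqrt N\,\mathbb E_q[a\phi_w],\tag{1}$$
> $$\frac1{v_j}=\frac{\alpha_0+N/2}{\alpha_0/d+(N/2)\,\mathbb E_qw_j^2}.\tag{2}$$

Plain MF is (1) with $v=\mathbf 1/d$. The system (1)–(2) may have several solutions. We compare them through the free energy
$$\mathcal F(q,v)=\frac{\|y-f_q\|_P^2+\mathbb E_qU}{2\kappa^2}+N\,\mathrm{KL}(q\|\pi_v)+\mathcal H(v),\qquad \mathcal H(v)=\alpha_0\sum_j\psi(dv_j),\tag{3}$$
where $\psi(t)=1/t-1+\log t\ge0$.

**Lemma 2.1.** *For each $v$, equation (1) has a unique solution, which is the unique minimiser of $\mathcal F(\cdot,v)$. The function $\mathcal F$ has a global minimiser, and every global minimiser solves (1)–(2).*

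*Proof.* See section B.1. □

> **Definition: equilibrium.** An equilibrium is a global minimiser $(q,v)$ of $\mathcal F$. Its predictor is $f=f_q$.

All limits are as $d\to\infty$ with $k$ fixed. Statements about the equilibrium hold with probability $1-o(1)$, simultaneously for all equilibria. Most of our results assume
$$P\to\infty,\qquad d^{-o(1)}\le\kappa\le1,\qquad N\kappa^8\to\infty.\tag{4}$$
There is no upper bound on $P$ or $N$. At $\kappa^2\asymp1/\log d$, width $N\gg\log^4d$ suffices.

## 3 THEORY I: MF-ARD AS PENALISED SUBSET SELECTION

Let $\mathcal K(V,c)=\mathbb E[\max(z,0)\max(z',0)]$ for centred jointly Gaussian $z,z'$ with variance $V$ and covariance $c$. For $u\in[0,\infty)^d$ define
$$\bar K_u(x,x')=\mathcal K\Big(1+|u|,\sum_ju_jx_jx_j'\Big)=\sum_A\Lambda_A(u)\chi_A(x)\chi_A(x').$$
The kernel norm is $\|g\|_u^2=\sum_A\hat g_A^2/\Lambda_A(u)$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Set
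$$\tau_s=\mathcal K(1+s,1+s)-\mathcal K(1+s,s),\qquad \nu_s=\kappa^2+\tau_s/P,$$
and abbreviate
$$\tau=\tau_0=\frac{\pi-1}{2\pi},\qquad \nu=\nu_0=\kappa^2+\frac\tau P,\qquad L=\alpha_0\log d.$$

> **Reduced free energy**
> $$\mathcal G(u,g)=\frac{\|y-g\|_P^2}{2\nu_{|u|}}+\frac12\|g\|_u^2+\frac{|u|}{4\kappa^2}+L\|u\|_0.\tag{5}$$

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose $|y|\le1$, $d^{-o(1)}\le\kappa\le1$, $\alpha_0\ge d^{-o(1)}$ and $N\kappa^8\ge C_0$. Put $M=1+1/(\alpha_0\kappa^2)$ and $\delta=\kappa^4/(M\log d)$. For an equilibrium define*
$$T=\{j:v_j\ge\delta\},\qquad u=v\mathbf 1_T,\qquad g=\arg\min\mathcal G(u,\cdot).$$
*Then $|v|\le6$, $\|f-g\|\le\eta$, and*
$$\mathcal G(u,g)\le(1+o(1))\,\mathcal G(u',g')+\eta\quad\text{for all }(u',g')\text{ with }|u'|\le5.\tag{6}$$
*Here $\eta=C_0/(N\kappa^8)+o(1)$, and the $o(1)$ terms are deterministic and independent of $P$ and $N$.*

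*Proof.* See section B.2. □

We call $T$ the set of **selected coordinates**.

**Interpretation.**

> $\tau/P$: the unselected coordinates let the network memorise each example. This acts as extra noise.
>
> $L\|u\|_0$: the hyperprior charges $\alpha_0\log d$ for raising one variance from $1/d$ to $d^{-o(1)}$.
>
> $|u|/(4\kappa^2)$: the self-energy penalises variance, more strongly as the noise falls.

The first effect is the self-induced ridge of inner-product kernels (El Karoui, 2010; Ghorbani et al., 2021). Wipf & Nagarajan (2008) interpret linear ARD as a sparsity penalty, and Anonymous (2026, Appendix A.8) discuss an infinite-width kernel limit of MF-ARD. Theorem 3.1 controls the finite-width equations uniformly in $P$.

## 4 THEORY II: THE PHASE BOUNDARY

### 4.1 Problem: an isotropic prior needs almost $d$ samples

We first record a baseline. Its first claim is an entropy version of the argument of Glasgow (2023, Proposition F.1).

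**Proposition 4.1.** *For all $N$ and $\kappa$, the plain MF predictor satisfies*
$$\mathbb E\,\mathcal E\ge1-\frac{2P\log(d+1)}{d-k+1}.$$
*So does a network trained by Langevin dynamics from an isotropic Gaussian initialisation. Under (4), plain MF has $\|f\|\to0$ in probability, however large $P$ is.*

*Proof.* See section B.6. □

### 4.2 A scalar free energy for the feature coefficient

With the convention $(-1)!!=1$, define
$$c_k=\frac{((k-3)!!)^2}{2\pi},\qquad p=\frac2{k+1},\qquad \Gamma=\frac{k+1}{4\kappa^2}\Big(\frac{2\kappa^2}{c_k}\Big)^{1/(k+1)}.$$
The order parameter $m$ is the coefficient of $\chi_S$ in the predictor.

> **Scalar free energy and critical effective noise**
> $$\Phi(m)=(1-m)^2+2\nu\big(\Gamma|m|^p+kL\,\mathbf 1\{m\ne0\}\big),\qquad \nu_c=\max_{0<m\le1}\frac{m(2-m)}{2(kL+\Gamma m^p)}.\tag{7}$$

For $\nu<\nu_c$, the function $\Phi$ has a unique minimiser $m_*$, and $1-1/k\le m_*\le1$ (lemma B.1). Our main result says that $\Phi$ governs the equilibrium.

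**Theorem 4.2.** *Assume (4), and fix $\alpha_0>0$ and $\epsilon\in(0,1)$. For parts (i) and (ii), suppose that either*

- *$\alpha_0>1/\tau$ and $\kappa^2(\log d)^{1+1/k}\to\infty$, or*
- *$\alpha_0\ge24\cdot9^k$.*

*(i) If $\kappa^2+\tau/P\ge(1+\epsilon)\nu_c$, then $\|f\|=o(1)$ and $\mathcal E=1+o(1)$.*

*(ii) If $\kappa^2+\tau/P\le(1-\epsilon)\nu_c$, then $S\subseteq T$ and $\|f-m_*\chi_S\|=o(1)$. Hence*
$$\mathcal E=(1-m_*)^2+o(1)\le k^{-2}+o(1).$$

*(iii) For every fixed $\alpha_0>0$, we have $\mathcal E=o(1)$ if $\nu/\nu_c\to0$, and $\mathcal E\ge1-o(1)$ if $\nu/\nu_c\to\infty$.*

*Proof.* See section B.4. □

The transition is thus discontinuous. In case (ii), every relevant variance is at least $d^{-o(1)}$, while the irrelevant variances average at most $6/(d-k)$. This is IFS with a variance ratio of at least $d^{1-o(1)}$.

### 4.3 A dimension-free threshold without assumed symmetry breaking

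The earlier threshold $\kappa_c^2\asymp k^{-1/2}$ describes a local instability after a variance gap has been granted. At equilibrium, opening that gap costs $k\alpha_0\log d$. This explains the factor $1/\log d$ in table 1, and it suggests taking $\alpha_0=\ell/\log d$. Define
$$\Lambda(s)=\Lambda_S(s\mathbf 1_S),\qquad \Omega(\kappa)=\max_{s\ge0}\Big\{\frac{\Lambda(s)}{\kappa^2+\Lambda(s)}-\frac{ks}2\Big\}-2k\ell\kappa^2.$$
The function $\Lambda$ is the explicit integral (9) and depends only on $k$.

**Theorem 4.3.** *Fix $\ell>0$ and let $\alpha_0=\ell/\log d$. The function $\Omega$ is strictly decreasing, tends to $1$ as $\kappa\to0$, and has a unique zero $\kappa_*=\kappa_*(k,\ell)<k^{-1/2}$. Fix $\kappa\in(0,1]\setminus\{\kappa_*\}$ and $\epsilon>0$. There are $C,c>0$, independent of $d$, such that the following hold whenever $N\ge C$ and $P\ge C\log d$.*

*(i) If $\kappa>\kappa_*$, then $T=\emptyset$ and $\|f\|\le\epsilon$.*

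*(ii) If $\kappa<\kappa_*$, then $T=S$, $\mathcal E\le1-\Omega(\kappa)$, and*
$$\min_{j\in S}\mathbb E_qw_j^2-\max_{j\notin S}\mathbb E_qw_j^2\ge c.$$

*Proof.* See section B.5. □

The last inequality is the gap that Anonymous (2026) assume for an iterate of their algorithm. Here it is proved for the equilibrium.

## 5 RESULTS

We now solve for the critical sample size $P_c=\tau/(\nu_c-\kappa^2)$.

**Corollary 5.1.** *Under the hypotheses of theorem 4.2(i)–(ii), suppose $\limsup\kappa^2/\nu_c<1$. Then $\mathcal E=1+o(1)$ for $P\le(1-\epsilon)P_c$, and $\mathcal E\le k^{-2}+o(1)$ for $P\ge(1+\epsilon)P_c$. Moreover:*

*(a) If $\kappa^2\gg(\log d)^{-1-1/k}$, the error above the threshold is $o(1)$, and*
$$P_c\sim\frac{2\tau\alpha_0k\log d}{1-2\alpha_0k\kappa^2\log d}.$$

*(b) If $\kappa^2\ll(\log d)^{-1-1/k}$, the limiting error tends to $k^{-2}$ as $P/P_c\downarrow1$, and*
$$P_c\sim\tau\Big(\frac{k^{2k}}{2^kc_k(k-1)^{k-1}}\Big)^{1/(k+1)}\kappa^{-2k/(k+1)}.$$

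*Proof.* See section B.4. □

At fixed $P=C\log d$ with $C>2\tau\alpha_0k$, lowering the noise therefore first produces learning and then destroys it. A smaller $\alpha_0$ lowers the sample size to the least possible value.

**Theorem 5.2.** *For each $\epsilon\in(0,1)$ there is a constant $\alpha_0>0$ such that*
$$\kappa^2=1/\log d,\qquad N\gg\log^4d,\qquad P\ge(1+\epsilon)k\log_2d$$
*imply $T=S$ and $\mathcal E=o(1)$. Conversely, if $S$ is uniformly random and $P\le(1-\epsilon)k\log_2d$, every estimator has $\mathcal E\ge1-o(1)$ with probability $1-o(1)$.*

*Proof.* See section B.3. The converse is the standard counting bound. □

For a general sparse target, put $y_B=\mathbb E[y\mid x_B]$ and $e(B)=\|y-y_B\|^2$. The price of one coordinate in units of squared error is
$$\theta=2\nu L=2\alpha_0(\kappa^2+\tau/P)\log d.$$

**Theorem 5.3.** *Let $y\in\mathcal V_S$ be a fixed mean-zero function with $|y|\le1$ that depends on all $k$ coordinates of $S$. Assume (4), $\kappa^2(\log d)^{1+1/k}\to\infty$, and that $\alpha_0>1/\tau$ is fixed. Suppose $\theta\to\theta_*\in[0,\infty]$ and that $e(B)+\theta_*|B|$ has a unique minimiser $T_*$ over $B\subseteq S$, where $T_*=\emptyset$ if $\theta_*=\infty$. Then $T=T_*$ and $\|f-y_{T_*}\|=o(1)$.*

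*Proof.* See section B.3. □

The limiting learning curve is a staircase whose steps are determined by the Walsh spectrum of $y$. The condition $\alpha_0\tau>1$ makes the price of a coordinate exceed $2\log d/P$, the risk inflation threshold of Foster & George (1994).

## 6 DISCUSSION

The equilibrium of MF-ARD balances three costs: memorising the sample, selecting coordinates, and the self-energy of large variances. The first two give the logarithmic threshold. The third makes very small noise harmful. Proposition 4.1 and theorem 5.2 also show that the equilibrium is exponentially more sample-efficient than the Langevin-trained networks that motivated it. In our regime it is a different estimator from those networks.

**Limitations.** We do not show that the fixed point iteration reaches the equilibrium from an isotropic start, and we make no claim about running time. The results concern fixed $k$, ReLU units and the scaling $N^{-1/2}$. The experiments of Anonymous (2026) have $N\kappa^8\ll1$ and lie outside (4). At low noise, the exact constant needs $\alpha_0\ge24\cdot9^k$, a bound we have not optimised.

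## REFERENCES

Anonymous. Weight anisotropy in mean-field theory: Learning on isotropic data. Submission to ICLR 2027, 2026.

I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 38, 2010.

D. Foster and E. George. The risk inflation criterion for multiple regression. *Annals of Statistics*, 22, 1994.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. arXiv:2309.15111, 2023.

N. Göring, C. Mingard, Y. Nam, and A. Louis. A simple mean field model of feature learning. arXiv:2510.15174, 2025.

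S. Jiang and S. Tokdar. Variable selection consistency of Gaussian process regression. *Annals of Statistics*, 49, 2021.

D. MacKay. Bayesian non-linear modeling for the prediction competition. In *Maximum Entropy and Bayesian Methods*. Springer, 1996.

A. Mousavi-Hosseini, D. Wu, and M. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.

J. Niles-Weed and I. Zadik. It was "all" for "nothing": Sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.

N. Rubin, I. Seroussi, and Z. Ringel. Grokking as a first order phase transition in two layer networks. arXiv:2310.03789, 2024.

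T. Suzuki, D. Wu, K. Oko, and A. Nitanda. Feature learning via mean-field Langevin dynamics: Classifying sparse parities and beyond. *NeurIPS*, 2023.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

D. Wipf and S. Nagarajan. A new view of automatic relevance determination. *NeurIPS 20*, 2008.

Y. Yang and S. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics*, 43, 2015.

L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.

## A ADDITIONAL BACKGROUND

### A.1 The ReLU kernel

By Cho & Saul (2009), $\mathcal K(V,c)=Vh(c/V)$, where
$$h(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{2\pi}.$$
We have $h'(\rho)=(\pi-\arccos\rho)/(2\pi)$ and $h''(\rho)=(1-\rho^2)^{-1/2}/(2\pi)$. Hence $h(\rho)=\sum_nh_n\rho^n$ with $h_n>0$ if $n$ is even or $n=1$, and $h_n=0$ otherwise. Also $\sum_nh_n=1/2$, and $k!\,h_k=c_k$ for even $k\ge2$.

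With $\rho=c/V$, the partial derivatives of $\mathcal K$ are
$$\partial_c\mathcal K=h'(\rho)\in[0,\tfrac12],\qquad \partial_V\mathcal K=\frac{\sqrt{1-\rho^2}}{2\pi}\in[0,\tfrac1{2\pi}].$$
It follows that $d\tau_s/ds=(\vartheta-\sin\vartheta)/(2\pi)$, where $\vartheta=\arccos\frac s{1+s}\in(0,\pi/2]$. Therefore
$$\nu\le\nu_s\le\nu+\frac{s}{10P}.\tag{8}$$

### A.2 Walsh eigenvalues

**Lemma A.1.** *Let $u\in[0,\infty)^d$.*

*(a) All $\Lambda_A(u)$ are nonnegative, and $\|g\|_u<\infty$ implies $g\in\mathcal V_{\operatorname{supp}u}$. For $|A|=n$,*
$$\Lambda_A(u)\ge n!\,h_n(1+|u|)^{1-n}\prod_{j\in A}u_j.$$

*(b) $\sum_A\Lambda_A\le(1+|u|)/2$ and $\sum_A|A|\Lambda_A\le|u|/2$. For $n\ge1$, $\sum_{|A|\ge n}\Lambda_A\le|u|^n$.*

*(c) If $|S|=k\ge2$ is even, then $\Lambda_S(u)\le c_k\prod_{j\in S}u_j$ and $\Lambda_S(u)\le\Lambda\big(\frac1k\sum_{j\in S}u_j\big)$.*

*Proof.* With $V=1+|u|$,
$$\bar K_u(x,x')=\sum_nh_nV^{1-n}\Big(\sum_ju_jx_jx_j'\Big)^n.$$
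The $n$th term is a nonnegative combination of $\chi_A(x)\chi_A(x')$ with $A\subseteq\operatorname{supp}u$, $|A|\le n$ and $|A|\equiv n\pmod 2$. Its coefficients sum to $h_nV^{1-n}|u|^n$. Keeping only the term $n=|A|$ gives (a). Summing over $n$ bounds the three quantities in (b) by $V/2$, $|u|h'(|u|/V)$ and $\frac12V(|u|/V)^n$ respectively.

For (c), take independent $w\sim\mathcal N(0,\operatorname{diag}u)$ and $G\sim\mathcal N(0,1)$. Then $\Lambda_S(u)=\mathbb E_wJ(w)^2$, where $J(w)=\mathbb E_{x,G}[\max(w\cdot x+G,0)\chi_S(x)]$. The identity $\max(z,0)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos tz}{t^2}\,dt$ gives
$$J(w)=\pm\frac1\pi\int_0^\infty\frac{e^{-t^2/2}}{t^2}\prod_{j\in S}\sin(tw_j)\prod_{j\notin S}\cos(tw_j)\,dt.$$
Squaring and averaging over $w$ yields
$$\Lambda_S(u)=\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{e^{-(1+|u|)(r^2+t^2)/2}}{r^2t^2}\prod_{j\in S}\sinh(u_jrt)\prod_{j\notin S}\cosh(u_jrt)\,dr\,dt.\tag{9}$$
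Now $e^{-u_j(r^2+t^2)/2}\cosh(u_jrt)\le1$ and $e^{-u_j(r^2+t^2)/2}\sinh(u_jrt)\le u_jrt$. The first bound follows because $\pi^{-2}\big(\int_0^\infty t^{k-2}e^{-t^2/2}dt\big)^2=c_k$. For the second, bound the factors with $j\notin S$ by $1$ and use the concavity of $\log\sinh$. □

## B PROOFS

### B.1 Proof of lemma 2.1

For $r\in\mathbb R^P$ define
$$Z_r=\frac{a\langle r,\phi_w\rangle_P}{\kappa^2\sqrt N}-\frac U{2\kappa^2N},\qquad q_r\propto\pi_ve^{Z_r},$$
$$D(r)=\frac{\langle r,y\rangle_P-\frac12\|r\|_P^2}{\kappa^2}-N\log\mathbb E_{\pi_v}e^{Z_r}.$$
Since $Z_r\le\|r\|_P^2/(2\kappa^2)$, the function $D$ is finite, differentiable in $r$ and continuous in $v$. Jensen's inequality gives $-N\log\mathbb E_{\pi_v}e^{Z_r}\le|v|/(4\kappa^2)$, so $D$ has a maximiser. Its first-order condition is $r=y-f_{q_r}$ on the sample, which says that $q_r$ solves (1).

Expanding the right side shows that, for all $r$ and all $q$ of finite free energy,
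$$\mathcal F(q,v)-\mathcal H(v)=D(r)+\frac{\|y-f_q-r\|_P^2}{2\kappa^2}+N\,\mathrm{KL}(q\|q_r).$$
So any solution of (1) is the unique minimiser of $\mathcal F(\cdot,v)$, and
$$F(v):=\min_q\mathcal F(q,v)=\mathcal H(v)+\max_rD(r).$$
The function $F$ is lower semicontinuous and dominates $\mathcal H$, whose sublevel sets are compact in $(0,\infty)^d$. Hence it has a minimiser. For fixed $q$, the terms of (3) that involve $v_j$ are
$$(\alpha_0+N/2)\log v_j+\frac{\alpha_0/d+(N/2)\mathbb E_qw_j^2}{v_j}.$$
Their minimiser is (2). □

### B.2 Proof of theorem 3.1

Write $V=|v|$. Constants in $O(\cdot)$ are absolute in this section, and $C_0$ is taken large.

**Step 1: The total variance is bounded.** Evaluating (3) at $v=\mathbf 1/d$ and $q=\pi_v$ shows that an equilibrium has $\mathcal F\le3/(4\kappa^2)$. All terms of (3) are nonnegative.

Under $\pi_v$ we have $\mathbb EU=V/2$ and $\mathbb EU^2\le9V^2/2$. For $s=\min\{1/(2\kappa^2N),1/(9V)\}$ this gives $\mathbb Ee^{-sU}\le1-sV/4$. By the Gibbs variational inequality,
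$$\frac3{4\kappa^2}\ge N\big(s\,\mathbb E_qU+\mathrm{KL}(q\|\pi_v)\big)\ge-N\log\mathbb E_{\pi_v}e^{-sU}\ge\min\Big\{\frac V{8\kappa^2},\frac N{36}\Big\}.$$
Since $N\kappa^2\ge C_0>27$, we get $V\le6$.

**Step 2: Finite-width corrections.** Take any $v$ with $V\le6$. Let $f_v$ be the predictor solving (1), and let $r=y-f_v$ on the sample. Comparison with $q=\pi_v$ gives $\|r\|_P^2\le1+V/2\le4$.

Put $\lambda=1/(\kappa^2\sqrt N)$, which is at most $1/100$, and $X=a\langle r,\phi_w\rangle_P$. Then $Z_r=\lambda X-\lambda^2\kappa^2U/2$. The variable $Y=a^2+\|\phi_w\|_P^2$ satisfies $|X|\le Y$ and $U\le Y^2$. By Jensen's inequality, $\mathbb E_{\pi_v}e^{Y/24}\le2$.

Expand $e^{Z_r}$ to third order in $\lambda$ with $X$ and $\kappa^2U$ held fixed. The remainder is $O(\lambda^4(1+Y)^8e^{\lambda Y})$, which is $O(\lambda^4)$ in $L^2(\pi_v)$. The coefficient of $\lambda^n$ has parity $(-1)^n$ in $a$. Let $K_v(x,x')=\mathcal K(V,\sum_jv_jx_jx_j')$, and let $\mathbf K$ be the matrix with entries $K_v(x_\mu,x_{\mu'})/P$. The terms that are odd in $a$ vanish in expectation, so uniformly in $x$,
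$$N\log\mathbb Ee^{Z_r}=\frac{\langle r,\mathbf Kr\rangle_P}{2\kappa^4}-\frac V{4\kappa^2}+O\Big(\frac1{N\kappa^8}\Big),\qquad f_v(x)=\frac{\langle K_v(x,\cdot),r\rangle_P}{\kappa^2}+O\Big(\frac1{N\kappa^6}\Big).$$
Let $t=(\mathbf K+\kappa^2I)^{-1}y$. Evaluating the second equation on the sample gives $\|r/\kappa^2-t\|_P=O(1/(N\kappa^8))$. Substituting into $F(v)=\mathcal H(v)+D(r)$, we obtain
$$F(v)=\mathcal H(v)+\frac V{4\kappa^2}+\frac12\langle y,t\rangle_P+O\Big(\frac1{N\kappa^8}\Big),\qquad f_v(x)=\langle K_v(x,\cdot),t\rangle_P+O\Big(\frac1{N\kappa^8}\Big).\tag{10}$$

**Step 3: Unselected coordinates act as a ridge.** By Markov's inequality, with probability at least $1-d^{-1/2}$,
$$P^{-2}\sum_{\mu\ne\mu'}(x_\mu\cdot x_{\mu'}/d)^2\le d^{-1/2}.$$
We work on this event. Take any $v,u$ with $|v|,|u|\le6$, and put $\Delta=\|v-u-\mathbf 1/d\|_1$. The derivative bounds in section A.1 give
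$$|K_v(x,x')-\bar K_u(x,x')|\le\Delta+|x\cdot x'|/d,\qquad |K_v(x,x)-\bar K_u(x,x)-\tau_{|u|}|\le\Delta.$$
Let $\bar{\mathbf K}$ have entries $\bar K_u(x_\mu,x_{\mu'})/P$. The matrices $\mathbf K+\kappa^2I$ and $\bar{\mathbf K}+\nu_{|u|}I$ both dominate $\kappa^2I$. They differ by at most $\Delta+d^{-1/4}$ in Frobenius norm. So $\bar t=(\bar{\mathbf K}+\nu_{|u|}I)^{-1}y$ satisfies $\|t-\bar t\|_P\le(\Delta+d^{-1/4})/\kappa^4$.

Minimising $\mathcal G(u,\cdot)$ is kernel ridge regression. The minimiser is $g(x)=\langle\bar K_u(x,\cdot),\bar t\rangle_P$, and at this $g$ the first two terms of (5) sum to $\frac12\langle y,\bar t\rangle_P$. We also have $\|K_v(\cdot,x_\mu)-\bar K_u(\cdot,x_\mu)\|\le\Delta+d^{-1/2}$ and $\|t\|_P\le\kappa^{-2}$. Combining these facts with (10) gives
$$\|f_v-g\|+\Big|F(v)-\mathcal H(v)-\frac1{4\kappa^2}-\mathcal G(u,g)+L\|u\|_0\Big|=O\Big(\frac1{N\kappa^8}+\frac{\Delta+d^{-1/4}}{\kappa^4}\Big).\tag{11}$$

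**Step 4: Few variances are large.** At equilibrium $\sum_j\psi(dv_j)\le M$. Also $\psi(t)\ge\frac18\min\{(t-1)^2,1\}$. So at most $8M$ coordinates have $dv_j\ge2$, and by Cauchy–Schwarz the others satisfy $\sum|v_j-1/d|\le\sqrt{8M/d}$.

Since $M=d^{o(1)}$ and $\delta=d^{-o(1)}$, we have $d\delta\ge2$ for large $d$. For $u=v\mathbf 1_T$ it follows that
$$\Delta\le\sqrt{8M/d}+8M\delta=o(\kappa^4),\qquad \mathcal H(v)\ge\alpha_0|T|(\log(d\delta)-1)=(1-o(1))L|T|.$$

**Step 5: Comparison.** Given $u'$ with $|u'|\le5$, let $v'=u'+\mathbf 1/d$. This pair has $\Delta=0$ and $\mathcal H(v')\le\alpha_0\|u'\|_0\log(6d)$. Applying (11) to both sides of $F(v)\le F(v')$ proves (6). The bound on $\|f-g\|$ is part of (11). □

**Conventions for the remaining proofs.** The objects $T,u,g$ are those of theorem 3.1, and $R=\kappa^{-2k/(k+1)}$. By lemma A.1(a) and $\mathcal G(u,g)\le\mathcal G(u,0)$,
$$g\in\mathcal V_T,\qquad \|y-g\|_P\le\|y\|_P\le1,\qquad \kappa\|g\|_u\le1.\tag{12}$$
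Under (4) we have $\|f-g\|=o(1)$, so it suffices to study $g$. We will also use
$$\frac{\log d}P\le\frac\theta{2\alpha_0\tau}.\tag{13}$$

### B.3 Moderate noise: proofs of theorems 5.2 and 5.3

Here $\alpha_0>0$ is fixed and $\kappa^2(\log d)^{1+1/k}\to\infty$. Equivalently, $R=o(L)$.

**Step 1: A basic inequality.** By (8) and $\nu^2\ge4\kappa^2\tau/P$,
$$\frac1{2\nu}-\frac1{2\nu_s}\le\frac s{20P\nu^2}\le\frac s{80\tau\kappa^2}\le\frac s{4\kappa^2}.$$
With (12), this gives $2\nu\,\mathcal G(u,g)\ge\|y-g\|_P^2+\theta|T|$.

For $B\subseteq S$, take $u'=k^{-1}\kappa^{2/(k+1)}\mathbf 1_B$ and $g'=y_B$. Lemma A.1(a) gives $\|g'\|_{u'}^2=O(R)$, and $|u'|/\kappa^2\le R$. So (6) yields
$$\|y-g\|_P^2+\theta|T|\le(1+o(1))\big(\|y-y_B\|_P^2+\theta|B|\big)+o(\theta).\tag{14}$$
Taking $B=S$ gives
$$\|y-g\|_P^2+\theta|T|\le(k+o(1))\theta,\qquad\text{and hence }|T|\le k.\tag{15}$$
By the law of large numbers on the $2^k$ values of $x_S$,
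$$\|\zeta\|_P^2=(1+o(1))\|\zeta\|^2\quad\text{uniformly over functions }\zeta\text{ of }x_S.\tag{16}$$

**Step 2: Proof of theorem 5.3.** If $\theta_*=\infty$, then (14) with $B=\emptyset$ forces $T=\emptyset$. So $g$ is constant, and (12) and (16) give $\|g\|=o(1)$. This case does not use $\alpha_0\tau>1$.

Now let $\theta_*<\infty$, and choose $\beta<1$ with $\beta\alpha_0\tau>1$. Fix $B\subseteq[d]$ with $|B|\le k$, and condition on the coordinates in $B$ of all inputs. The residuals $\xi_\mu=y(x_\mu)-y_{B\cap S}(x_\mu)$ are independent and centred, and each lies in an interval of length $2$. Hoeffding's lemma gives $\mathbb Ee^{z\cdot\xi}\le e^{\|z\|_2^2/2}$ for all $z\in\mathbb R^P$.

Let $Q$ be the orthogonal projection of $\mathbb R^P$ onto evaluations of functions of $x_B$. Its rank is at most $2^k$. For an independent standard Gaussian vector $G$,
$$\mathbb Ee^{\beta\|Q\xi\|_2^2/2}=\mathbb Ee^{\sqrt\beta\,QG\cdot\xi}\le\mathbb Ee^{\beta\|QG\|_2^2/2}\le(1-\beta)^{-2^{k-1}}.$$
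At most $2^kd^j$ sets $B$ have $|B\setminus S|=j$. So with probability $1-O(e^{-\sqrt P})$, every $B$ with $|B|\le k$ satisfies
$$\|Q\xi\|_2^2\le\frac2\beta\big(|B\setminus S|\log d+\sqrt P\big).$$
Apply this to $B=T$, for which $P\|y-g\|_P^2\ge\|\xi\|_2^2-\|Q\xi\|_2^2$. Using (13), (16), and (14) with $B=T_*$, we get
$$e(T\cap S)+\theta|T\cap S|+\Big(1-\frac1{\beta\alpha_0\tau}\Big)\theta|T\setminus S|\le e(T_*)+\theta|T_*|+o(1).$$
Uniqueness of $T_*$ gives $T\cap S=T_*$. If $\theta_*>0$, the same inequality gives $T\setminus S=\emptyset$. If $\theta_*=0$, then $T_*=S$, and (15) gives $T=S$.

Finally, (14) and (16) give $\|y-g\|^2\le e(T_*)+o(1)$. The left side equals $e(T_*)+\|g-y_{T_*}\|^2$, which proves the claim. □

**Step 3: Proof of theorem 5.2.** Choose $p_0\in(0,1/2)$ with $(1+\epsilon)(1-H_2(p_0))>1$, where $H_2$ is binary entropy in bits. We claim that for any fixed $\alpha_0$,
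$$P\ge(1+\epsilon)k\log_2d\ \text{ and }\ \theta\le\frac{p_0}{k+1}\quad\Longrightarrow\quad T=S\ \text{ and }\ \mathcal E=o(1).\tag{17}$$
By (15), $|T|\le k$ and $\|y-g\|_P^2\le p_0$. So the Boolean function $\operatorname{sign}g$ of $x_T$, with $\operatorname{sign}0=1$, makes at most $p_0P$ training errors.

If $B\ne S$ and $|B|\le k$, the labels are uniform signs independent of $x_B$. A given Boolean function of $x_B$ then makes at most $p_0P$ errors with probability at most $2^{-P(1-H_2(p_0))}$. There are at most $2^{2^k}(d+1)^k$ such functions, so a union bound gives $T=S$. Then (15) gives $\|y-g\|_P^2=o(\theta)$, and (16) proves (17).

Under the hypotheses of the theorem, $\theta\le4\alpha_0$. So $\alpha_0=p_0/(4k+4)$ suffices.

For the converse, condition on the inputs and on the estimator's randomness. There are then at most $2^P$ possible outputs $f$. If $\|f-\chi_S\|^2\le1-c$ with $c>0$, then $f\ne0$ and $\hat f_S^2\ge c\|f\|^2$. By Parseval, each output does this for at most $1/c$ sets $S$. The probability is therefore at most $2^P/(c\binom dk)$, which tends to zero for $c=1/\log d$. □

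### B.4 Proofs of theorem 4.2 and corollary 5.1

**Lemma B.1.** *The function $\Phi$ has at most one local minimum on $(0,\infty)$. Any nonzero global minimiser lies in $[1-1/k,1]$. Moreover*
$$\frac1{2(kL+\Gamma)}\le\nu_c\le\min\Big\{\frac1{2kL},\frac1{kL+\Gamma}\Big\},\tag{18}$$
*and $\nu\le(1-\epsilon)\nu_c$ implies $\min\Phi\le1-3\epsilon/4$.*

*Proof.* Since $p<1$, the derivative $\Phi'$ is strictly convex on $(0,\infty)$. It has at most two zeros there, whereas two local minima would need three.

Global minimisers lie in $[0,1]$. A nonzero one satisfies $\Phi'(m)=0$ and $\Phi(m)\le1$, so
$$2m(1-m)=2p\nu\Gamma m^p\le p\,m(2-m).$$
This rearranges to $m\ge1-1/k$.

For the lower bound in (18), take $m=1$. For the upper bounds, use $m(2-m)\le\min\{1,2m^p\}$ and $m^p\le1$.

A maximiser $m_c$ in (7) is a global minimiser of $\Phi$ when $\nu=\nu_c$, so $m_c\ge1/2$. If $\nu\le(1-\epsilon)\nu_c$, then $\Phi(m_c)\le1-\epsilon m_c(2-m_c)\le1-3\epsilon/4$. □

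For a function $\zeta$ on the cube, define
$$\Psi(\zeta)=\min\big\{\hat\zeta_S^2+\tfrac12\|\zeta-\hat\zeta_S\chi_S\|^2,\ 2\big\}.$$
The functional $\sqrt\Psi$ is bounded and $1$-Lipschitz in $L^2$.

**Lemma B.2.** *Let $b=1/(16\cdot9^k)$. Every polynomial $\zeta$ of degree at most $k$ satisfies $\mathbb Ee^{-b\zeta^2}\le e^{-b\Psi(\zeta)}$.*

*Proof.* First suppose $\|\zeta\|\le2$. Write $\zeta=z\chi_S+\xi$ with $z=\hat\zeta_S$, and put $\sigma=\|\xi\|$. The variable $Y=\zeta^2-z^2=\xi^2+2z\chi_S\xi$ has mean $\sigma^2$ and is at least $-4$.

Bonami's inequality states that $\mathbb E\xi^4\le9^k(\mathbb E\xi^2)^2$ for degree at most $k$ (O'Donnell, 2014, Chapter 9). Hence
$$\mathbb EY^2\le2\cdot9^k\sigma^4+8z^2\sigma^2\le8\cdot9^k\sigma^2.$$
Since $e^{-t}\le1-t+t^2$ for $t\ge-1$, we get $\mathbb Ee^{-bY}\le1-b\sigma^2/2$. Thus $\mathbb Ee^{-b\zeta^2}\le e^{-b(z^2+\sigma^2/2)}$.

If $\|\zeta\|>2$, apply this bound to $2\zeta/\|\zeta\|$. Its square is pointwise at most $\zeta^2$, and it has $z^2+\sigma^2/2\ge2$. □

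**Lemma B.3.** *Assume (4), that $\alpha_0$ is fixed, and that $L=O(R)$. Then $|u|=o(1)$ and*
$$\|y-g\|_P^2\ge\Psi(y-g)-\frac{|T\setminus S|\log d}{bP}-o(1).\tag{19}$$

*Proof.* Apply (6) with $(0,0)$ and with $(k^{-1}\kappa^{2/(k+1)}\mathbf 1_S,\,y)$. This gives $\mathcal G(u,g)=O(\min\{P,R\})$. Since $\kappa^2R=R^{-1/k}$,
$$\|g\|_u^2=O(\min\{P,R\}),\qquad |u|=O(R^{-1/k}),\qquad |T|=O(P/\log d).$$
Let $g_{\le k}$ be the part of $g$ of degree at most $k$. Cauchy–Schwarz and lemma A.1(b) give
$$\|g-g_{\le k}\|_\infty\le\|g\|_u|u|^{(k+1)/2}=O(R^{-1/(2k)})=o(1),$$
$$\sum_{A\ne\emptyset}|\hat g_A|\le\|g\|_u|u|^{1/2}=O(P^{1/2-1/(2k)}).$$
Also $|\hat g_\emptyset|\le\|g\|_P+\sum_{A\neq\emptyset}|\hat g_A|$ and $\|g\|_P\le2$. So for large $d$, the polynomial $\zeta=y-g_{\le k}$ satisfies $\sum_A|\hat\zeta_A|\le W:=P^{1/2-1/(3k)}$.

We discretise $\zeta$ by Maurey's sampling argument (Pisier, 1981). Draw $n=\lceil P^{1-1/(3k)}\rceil$ independent functions. Each equals $W\operatorname{sign}(\hat\zeta_A)\chi_A$ with probability $|\hat\zeta_A|/W$, and is zero with the remaining probability. Their average has mean $\zeta$ and pointwise variance at most $W^2/n$. So some realisation $\tilde\zeta$ of the average satisfies
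$$\|\zeta-\tilde\zeta\|^2+\|\zeta-\tilde\zeta\|_P^2\le2W^2/n=o(1).$$

For $j\le P$, let $\mathcal N_j$ consist of all averages of $n$ terms from $\{0\}\cup\{\pm W\chi_A:|A|\le k\}$ that together involve at most $j$ coordinates outside $S$. This family does not depend on the data, and
$$|\mathcal N_j|\le d^j\big(3(P+k+1)^k\big)^n=e^{j\log d+o(P)}.$$
For each fixed member $\zeta'$, lemma B.2 and Markov's inequality give $\Pr(\|\zeta'\|_P^2\le\Psi(\zeta')-t)\le e^{-bPt}$. By a union bound, with probability at least $1-(P+1)e^{-\sqrt P}$,
$$\|\zeta'\|_P^2\ge\Psi(\zeta')-\frac{\log|\mathcal N_j|+\sqrt P}{bP}\quad\text{for all }j\le P\text{ and }\zeta'\in\mathcal N_j.$$
Apply this to $\tilde\zeta\in\mathcal N_{|T\setminus S|}$. It is within $o(1)$ of $y-g$ in both norms, and $\|y-g\|_P\le1$. The continuity of $\Psi$ now gives (19). □

**Proof of theorem 4.2.** It suffices to prove the claims along a further subsequence of any subsequence. So we may assume that $R=o(L)$ or $L=O(R)$, and that $\theta$ and $\nu\Gamma$ converge in $[0,\infty]$. Note that $\Gamma$ is a constant multiple of $R$.

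**Case 1: $R=o(L)$.** By (18), $\nu/\nu_c=(1+o(1))k\theta$. For parity, $e(S)=0$ and $e(B)=1$ for $B\subsetneq S$. So in theorem 5.3, $T_*=\emptyset$ if $k\theta_*>1$, and $T_*=S$ if $k\theta_*<1$. In the latter case $\Phi(m_*)\le\Phi(1)$ gives $(1-m_*)^2\le2\nu\Gamma=o(1)$. This proves (i) and (ii).

For (iii), the case $\theta\to\infty$ was proved for all $\alpha_0$ in section B.3. If $\theta\to0$, then (13) gives $P/\log d\to\infty$, and (17) applies.

**Case 2: $L=O(R)$.** Here $\kappa\to0$. For $m\ne0$, differentiation gives
$$\min_{s>0}\Big\{\frac{m^2}{2c_ks^k}+\frac{ks}{4\kappa^2}\Big\}=\Gamma|m|^p,\quad\text{attained at }s=\Big(\frac{2\kappa^2m^2}{c_k}\Big)^{1/(k+1)}.\tag{20}$$

*Upper bound.* Let $m'\in[0,1]$ minimise $\Phi$. Use $(s\mathbf 1_S,m'\chi_S)$ in (6), with $s$ from (20), or $s=0$ if $m'=0$. Since $s\to0$, lemma A.1(a) gives $\Lambda(s)\ge(1-o(1))c_ks^k$. Therefore
$$2\nu\,\mathcal G(u,g)\le\min\Phi+o(1)\le1+o(1).\tag{21}$$

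*Lower bound.* Let $m=\hat g_S$. If $m\neq0$, then $S\subseteq T$. Lemma A.1(c) and the AM–GM inequality give $\Lambda_S(u)\le c_k(|u|/k)^k$. Also $\nu/\nu_{|u|}\to1$, by (8) and $|u|=o(1)$. So (20) yields
$$2\nu\,\mathcal G(u,g)\ge\|y-g\|_P^2+\theta|T\setminus S|+2\nu\big(\Gamma|m|^p+kL\mathbf 1\{m\ne0\}\big)-o(1).\tag{22}$$

*Part (iii).* If $\nu/\nu_c\to0$, then $\Phi(1)\to0$ by (18). So (21) and (22) give $\|y-g\|_P\to0$ and $\theta|T\setminus S|\to0$. By (13) and (19), $\Psi(y-g)\to0$, and hence $\mathcal E\to0$.

If $\nu/\nu_c\to\infty$, then (21) and (22) give $2\nu(\Gamma+kL)\min\{|m|^p,1\}\le1+o(1)$. By (18), $m\to0$. Thus $\mathcal E\ge1-o(1)$.

*Parts (i) and (ii).* In this case the hypothesis is $\alpha_0\ge24\cdot9^k$. Since $\tau>1/3$, we have $2b\alpha_0\tau\ge1$, so (13) gives $\log d/(bP)\le\theta$. Combining (19), (21) and (22),
$$\Psi(y-g)+2\nu\big(\Gamma|m|^p+kL\mathbf 1\{m\ne0\}\big)\le\min\Phi+o(1).$$
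The right side is below $2$, so the truncation in $\Psi$ is inactive. Hence
$$\Phi(m)+\tfrac12\|g-m\chi_S\|^2\le\min\Phi+o(1).$$
Thus $\|g-m\chi_S\|=o(1)$, and $m$ minimises $\Phi$ up to $o(1)$.

Suppose $\nu\ge(1+\epsilon)\nu_c$. Then $\Phi(t)\ge1+\epsilon t(2-t)$ on $[0,1]$, $\Phi(t)\ge1+\epsilon$ for $t\ge1$, and $\Phi(t)\ge1+|t|$ for $t<0$. So $m=o(1)$, which proves (i).

Suppose $\nu\le(1-\epsilon)\nu_c$. By lemma B.1, both $m$ and $m_*$ eventually lie in the compact interval $I=\{t:(1-t)^2\le1-\epsilon/2\}\subset(0,2)$. In particular $S\subseteq T$. By (18), the coefficients of $\Phi$ are bounded. So $\Phi$ converges uniformly on $I$ to $(1-t)^2+a_1t^p+a_2$ for some $a_1,a_2\ge0$.

The minimum of this limit on $I$ is at most $1-3\epsilon/4$, so it is attained in the interior. It is unique, by the argument of lemma B.1 if $a_1>0$ and trivially otherwise. Both $m$ and $m_*$ converge to it, which proves (ii). □

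**Proof of corollary 5.1.** Since $\kappa^2/\nu_c$ stays away from $1$, a fixed relative gap between $P$ and $P_c$ gives one between $\nu$ and $\nu_c$. So theorem 4.2 applies.

In (a), $\Gamma=o(L)$. Then $\nu_c\sim1/(2kL)$ and $m_*\to1$, as in Case 1.

In (b), $L=o(\Gamma)$. Then $2\Gamma\nu_c\to\max_{0<m\le1}m^{1-p}(2-m)$, and the unique maximiser is $m=1-1/k$. Also $\kappa^2=o(\nu_c)$, so $P_c\sim\tau/\nu_c$, which is the stated formula. As $\nu/\nu_c\uparrow1$, the limiting minimiser stays in $[1-1/k,1]$, so it converges to this maximiser. The limiting error therefore tends to $k^{-2}$. □

### B.5 Proof of theorem 4.3

The maximum defining $\Omega$ is attained in $[0,2/k]$. So $\Omega$ is continuous and strictly decreasing. Since $\Lambda(s)>0$ for all $s>0$, we have $\Omega(\kappa)\to1$ as $\kappa\to0$. Lemma A.1(b) gives $\Lambda(s)\le s/2$, so $\Omega(\kappa)<0$ for $\kappa^2\ge1/k$. This proves the claims about $\kappa_*$.

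Hoeffding's inequality and a union bound show that, with probability $1-O(1/d)$,
$$|\langle\chi_A,1\rangle_P|\le2\sqrt{|A|\log d/P}\quad\text{for all }A\ne\emptyset.$$
Let $\zeta=y-g$. Using $|A\triangle A'|\le(1+|A|)(1+|A'|)$, then lemma A.1(b) and (12),
$$\big|\|\zeta\|_P^2-\|\zeta\|^2\big|\le2\sqrt{\frac{\log d}P}\Big(\sum_A|\hat\zeta_A|\sqrt{1+|A|}\Big)^2\le2\sqrt{\frac{\log d}P}\Big(\sqrt{k+1}+\frac{\sqrt7}\kappa\Big)^2.$$

Apply (6) with $(0,0)$ and with $\big(s\mathbf 1_S,\frac{\Lambda(s)}{\kappa^2+\Lambda(s)}\chi_S\big)$, where $s$ is the maximiser in $\Omega$. Here $L=\ell$ and $\nu_{|u|}\to\kappa^2$. So for any prescribed $\omega>0$, once $C$ and $d$ are large,
$$\|y-g\|^2+\kappa^2\|g\|_u^2+\frac{|u|}2+2\ell\kappa^2|T|\le\min\{1,1-\Omega(\kappa)\}+\omega,\tag{23}$$
and also $\|f-g\|\le\omega$.

If $S\not\subseteq T$, then $\hat g_S=0$, and the left side of (23) is at least $1+2\ell\kappa^2|T|$. If $S\subseteq T$, use lemma A.1(c) and
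$$\min_m\Big\{(1-m)^2+\frac{\kappa^2m^2}{\Lambda}\Big\}=\frac{\kappa^2}{\kappa^2+\Lambda}.$$
The left side is then at least $1-\Omega(\kappa)+2\ell\kappa^2|T\setminus S|$. For small $\omega$, it follows that $T=\emptyset$ when $\Omega(\kappa)<0$ and $T=S$ when $\Omega(\kappa)>0$.

In the first case $g$ is constant, and (12) gives $|g|\le2|\langle y,1\rangle_P|=o(1)$. This proves (i).

In the second case $\|y-g\|^2\le1-\Omega(\kappa)-2k\ell\kappa^2+\omega$. For small $\omega$ this gives $\mathcal E\le1-\Omega(\kappa)$ and $\hat g_S\ge\Omega(\kappa)/2$. By (12) and lemma A.1(c), $\hat g_S^2\le\kappa^{-2}c_k\prod_{j\in S}v_j$. Every $v_j$ is at most $6$, so $\min_{j\in S}v_j$ is bounded below independently of $d$. Outside $S$ we have $v_j<\delta=o(1)$. Finally, (2) gives
$$\mathbb E_qw_j^2=v_j+\frac{2\alpha_0}N\Big(v_j-\frac1d\Big)=v_j+o(1),$$
which proves the variance gap. □

### B.6 Proof of proposition 4.1

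Let $\mathbf X$ be the matrix of training inputs and $x$ a test input. Given the data, the law of either predictor is invariant under orthogonal maps that fix every $x_\mu$. Two points of the cube with the same value of $\mathbf Xx$ are related by such a map. So $f(x)$ is conditionally independent of $\chi_S(x)$ given $(\mathbf X,\mathbf Xx)$. By Pinsker's inequality,
$$\mathbb E\,\mathcal E\ge1-\mathbb E\big[\mathbb E[\chi_S(x)\mid\mathbf X,\mathbf Xx]^2\big]\ge1-2I(\chi_S(x);\mathbf Xx\mid\mathbf X).$$
By permutation symmetry, this mutual information is the same for every $k$-set. The parities on the sets $\{1,\dots,k-1,j\}$, for $k\le j\le d$, are independent. Their mutual informations with $\mathbf Xx$ therefore sum to at most the conditional entropy of $\mathbf Xx$, which is at most $P\log(d+1)$. This proves the bound.

For the last claim, apply (11) with $v=\mathbf 1/d$ and $u=0$. The plain MF predictor is then within $o(1)$ of a constant $g$ with $|g|\le2|\langle y,1\rangle_P|=o(1)$. □
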